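\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Qq}{\mathsf{Q}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Closed-Loop Guarantees for Model Predictive Path Integral Control\\ without a Unique Minimiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
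\maketitle

\begin{abstract}
We study Model Predictive Path Integral Control (MPPI) as a feedback law for problems with several optimal controls, where the average computed by MPPI can be far from all of them.
We assume Lipschitz drift and state costs, a constant input matrix, and a quadratic input cost to which the sampling covariance is matched.
When the replanning period is short compared with the temperature $1/\alpha$, the cost lost to averaging is at most $1/(2\alpha)$ times the logarithm of the volume expansion of the closed loop, up to a small error.
Hence, on a fixed finite horizon, with replanning period of order $\alpha^{-2}$ and exponentially many samples in $\alpha$, MPPI started uniformly in a ball is within $\epsilon$ of the global optimum except with probability $e^{-2\alpha\epsilon+o(\alpha)}$.
This exponent is sharp.
Under cost controllability and a random initial state, we deduce semi-global practical stabilisation with high probability, over fixed times without disturbances and over exponentially long times under small disturbances with a density.
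Finally, a damped MPPI iteration with shrinking covariance and a random start approaches the minimum value of every Lipschitz function that attains one.
\end{abstract}

\section{Introduction}\label{sec:intro}
Model Predictive Path Integral Control (MPPI) samples control sequences, weights them by their exponentiated cost, and applies the first input of the weighted average \cite{williams}.
Fiedler and Borghi \cite{fb} proved that at low temperature this average approaches the global minimiser of a non-convex, non-smooth objective, provided that the minimiser is unique.
They leave the passage to closed-loop control as an open direction.
In that passage uniqueness becomes a serious restriction, because it is needed at every state the controller may visit.
If an obstacle is best passed on the left from one state and on the right from another, then both choices are optimal at some state in between, and their average can lead into the obstacle.
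This failure, called \emph{mode averaging}, is not removed by lowering the temperature of the mean-field method.
Nevertheless, obstacle avoidance is among the main uses of MPPI.

We show that feedback repairs the average.
Where the weighted samples disagree about the next input, the controller is sensitive to the state and drives neighbouring states apart.
The cost of the disagreement and the rate of separation are governed by the same covariance matrix.
For inverse temperature $\alpha$, this gives
\begin{equation}\label{eq:idea}
 \text{closed-loop cost}\;=\;\text{free energy}\;+\;\frac1{2\alpha}\log(\text{volume expansion of the closed loop}),
\end{equation}
exactly so for smooth volume-preserving dynamics in continuous time.
The free energy is at most the global optimum plus a term that vanishes as $\alpha\to\infty$.
An injective map into a bounded set can expand volume by $e^{2\alpha\epsilon}$ only on a set of volume $O(e^{-2\alpha\epsilon})$.
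So the controller is nearly optimal outside an exponentially small set of initial states, however many optimal controls there are.
Most of the paper is devoted to proving this for the sampled, discrete-time algorithm with non-smooth costs.

\paragraph{Related Work}
The analysis in \cite{fb}, which builds on \cite{fornasier}, rests on a Laplace principle at a unique minimiser.
Uniqueness is also assumed by Homburger et al.\ \cite{homburger}, whose joint scaling of temperature and covariance we use, and by the closed-loop results for nonlinear systems of Yoon and Kim \cite{yoon} and of Lei, Ne\v{s}i\'c and Pu \cite[Assumption~4]{lei}.
The last of these is the closest result on MPPI.
It proves practical recurrence for general discrete-time dynamics with bounded inputs.
We remove the uniqueness assumption, but need more structure in the dynamics and fast replanning, so neither result contains the other.
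Other work counters mode averaging by changing the algorithm \cite{honda}.
Kappen \cite{kappen} showed that for a system that really is driven by noise of the matched intensity, the averaged control is optimal and delays the choice between modes.
Our system has no such noise.

Continuous feedback cannot in general be nearly optimal from all states, see \cite{bressan} and the references there.
Kunisch and V\'asquez-Varas \cite{kunisch} obtain near-optimality in $L^p$ over initial states for smooth feedback built by regularising the exact value function.
MPPI has no access to that function, and our bound is exponential.
The use of volume to obtain conclusions for most initial states is familiar from Rantzer \cite{rantzer}.
For diffusion models, Karczewski et al.\ \cite{karczewski} used related change-of-variables formulas and observed that removing the noise from the reverse process gives points of high density.
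Shrinking the covariance for optimisation goes back at least to annealed mean shift \cite{shen}, and is analysed in \cite{yi} through convexity of the smoothed objective.
We are not aware of an earlier use of \eqref{eq:idea} to bound the cost of a controller.

\paragraph{Contributions}
\emph{First}, we prove the identity \eqref{eq:idea} and a finite-sample, discrete-time inequality that replaces it under Assumption~\ref{ass:data} when the replanning period is small compared with $1/\alpha$.
\emph{Second}, in this setting we obtain global near-optimality from a random initial state, with the sharp exponent for the failure probability.
\emph{Third}, we derive practical stabilisation under cost controllability, and a global optimisation result for Lipschitz functions.
None of these results restricts the number or geometry of the minimisers.

\paragraph{Outline}
Section~\ref{sec:setting} defines the controller.
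Section~\ref{sec:meanfield} gives the mean-field identity, and Section~\ref{sec:finite} the main theorem.
Section~\ref{sec:applications} treats stabilisation and optimisation, and Section~\ref{sec:conclusion} discusses limitations.
All proofs are in the supplementary material.

\section{MPPI as a Feedback Law}\label{sec:setting}
Consider a system with state $s\in\R^n$, input $a\in\R^p$ and replanning period $h>0$,
\[
 s_{t+1}=F(s_t,a_t):=s_t+h\big(b(s_t)+Ba_t\big).
\]
For a horizon of $T$ steps and an initial state $s_0=s$, define
\[
 f_T(s,a)=h\sum_{t=0}^{T-1}\ell(s_t)+g(s_T),\qquad
 J_T(s,a)=f_T(s,a)+\frac h2\sum_{t=0}^{T-1}\|a_t\|^2,\qquad
 J_T^\ast(s)=\min_aJ_T(s,a).
\]

\begin{assumption}[System and costs]\label{ass:data}
The drift $b:\R^n\to\R^n$ and the costs $\ell,g:\R^n\to[0,\infty)$ are Lipschitz with constants $L_b,L_\ell,L_g$.
The matrix $B\in\R^{n\times p}$ is constant, with $\|B\|\le1$.
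\end{assumption}

The bound on $B$ is a choice of units, and $B$ may have any rank.
A Lipschitz system that is nonlinear in its input takes this form once an integrator is placed in front of the input.
We consider horizons with $Th\le H$ and inverse temperatures $\alpha\ge1$, and write
\begin{equation}\label{eq:kappa}
 \Lambda:=\max\big\{1,\ L_b,\ L_\ell,\ (HL_\ell+L_g)e^{L_bH}\big\},\qquad \kappa:=\Lambda\sqrt{\alpha h}.
\end{equation}
Thus $\kappa$ is small when the replanning period is short compared with the temperature.

As in \cite{williams}, the sampling distribution is matched to the input cost: $\Pp=\Norm(0,(\alpha h)^{-1}I_{pT})$.
At the state $s$, MPPI draws independent sequences $A^1,\dots,A^N\sim\Pp$ and applies
\begin{equation}\label{eq:action}
 \hat a=\frac{\sum_{i=1}^Ne^{-\alpha f_T(s,A^i)}A^i_0}{\sum_{i=1}^Ne^{-\alpha f_T(s,A^i)}}.
\end{equation}
This is the first input of one step of the iteration in \cite{fb}, started at zero.
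The \emph{free energy} and the \emph{Gibbs tilt} are
\[
 V_T(s):=-\frac1\alpha\log\E_{\Pp}\,e^{-\alpha f_T(s,A)},\qquad
 \frac{\mathrm d\Qq}{\mathrm d\Pp}:=e^{\alpha(V_T(s)-f_T(s,A))},
\]
with $V_0=g$.
We allow $N=\infty$, meaning that $\hat a$ is the \emph{mean-field action} $u_T(s):=\E_\Qq A_0$.
The closed loop is
\begin{equation}\label{eq:loop}
 S_{k+1}=F(S_k,\hat a_k)+W_k,
\end{equation}
where $\hat a_k$ is computed at $S_k$ from fresh samples with a deterministic horizon $T_k\ge1$, $T_kh\le H$.
The initial state, the samples and the disturbances $W_k$ are mutually independent, and the disturbances may be zero.
The choice $T_k=T-k$ solves a finite-horizon problem, and $T_k=T$ is receding-horizon control.

\section{The Cost of Averaging in Mean-Field}\label{sec:meanfield}
We begin with two examples of what can go wrong.

\begin{example}\label{ex:ties}
Let $n=p=1$, $b=0$, $B=1$ and $g(s)=\big||s|-2\big|$.
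\begin{enumerate}
\item[(a)] Let $\ell=0$ and $Th=1$.
Then $J_T^\ast(s)=\frac32-|s|$ for $|s|\le1$, and at $s=0$ both $a\equiv1$ and $a\equiv-1$ are optimal.
By symmetry, the mean-field controller started at $0$ never moves.
It loses $\frac12$ for every $\alpha$.
\item[(b)] Let $\ell(s)=|s|$, in continuous time with horizon $3$.
Then \emph{every} initial state in $[-1,1]$ has two optimal trajectories.
They run to the origin, wait, and leave in opposite directions.
The average of the two controls loses $\frac16$.
\end{enumerate}
\end{example}

Part (a) shows that some initial states have to be excluded.
Part (b) shows that one cannot simply exclude the states with several minimisers, since they can fill an open set.

The mechanism that limits the damage is easiest to see in continuous time, where the input matrix may depend on the state.
Consider $\dot s=b(s)+\sum_{i=1}^pa_iB_i(s)$.
In path integral control \cite{kappen}, the free energy solves
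\begin{equation}\label{eq:hjb}
 \partial_tV+b\cdot\nabla V+\ell-\frac12\sum_i(B_i\cdot\nabla V)^2+\frac1{2\alpha}\sum_i(B_i\cdot\nabla)^2V=0,\qquad V(H,\cdot)=g,
\end{equation}
and the mean-field action is $a_i=-B_i\cdot\nabla V$.
We apply this action to the system without noise.

\begin{proposition}\label{prop:identity}
Let $b$, $B_i$, $\ell$ and $g$ be smooth, let $V$ be a smooth solution of \eqref{eq:hjb}, and suppose that the closed-loop trajectory from $s_0$ exists on $[0,H]$.
With $\Psi_t$ the closed-loop flow,
\[
 \int_0^H\Big(\ell+\frac12\|a\|^2\Big)\mathrm dt+g(s_H)
 =V(0,s_0)+\frac1{2\alpha}\Big(\log\det D\Psi_H(s_0)-\int_0^H\Big(\dv b+\sum_ia_i\dv B_i\Big)\mathrm dt\Big).
\]
\end{proposition}

For divergence-free vector fields, such as those of a unicycle or a double integrator, this is \eqref{eq:idea}.
No information about the minimisers enters.

\section{Finite-Sample Results}\label{sec:finite}
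We return to \eqref{eq:loop}.
The amount by which step $j$ fails to follow the free energy is
\begin{equation}\label{eq:residual}
 \Res_j:=h\Big(\ell(S_j)+\frac12\|\hat a_j\|^2\Big)+V_{T_j-1}\big(F(S_j,\hat a_j)\big)-V_{T_j}(S_j).
\end{equation}
Near a tie, $\Res_j$ can be of order $h$, which is the order of the stage cost itself.
Our main result bounds the sum of these residuals.
We write $|D|$ for the volume of a set $D$.

\begin{theorem}\label{thm:main}
There are constants $c_p,C_p>0$, depending only on $p$, with the following property.
Let Assumption~\ref{ass:data} hold, let $\alpha\ge1$, $\kappa\le c_p$ and $1\le N\le\infty$, and let $S_0$ have a density bounded by $\rho$.
Fix $K\ge1$, $\epsilon,v>0$ and a Borel set $D\subset\R^n$ of finite volume.
Let $\tau$ be the first $k<K$ with $S_k\notin D$ or $V_{T_k}(S_k)>v$, and $\tau=K$ if there is none.
Then, with probability at least
\begin{equation}\label{eq:prob}
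 1-K\Big(\rho\,|D|\,e^{-2\alpha\epsilon}+\frac{C_p\,e^{\alpha v}}{N\kappa^{12/5}}\Big),
\end{equation}
the following holds for all $1\le k\le\tau$.
We have $\|\hat a_{k-1}\|\le2\Lambda$, and if $S_k\in D$, then
\begin{equation}\label{eq:main}
 \sum_{j<k}\Res_j\le\epsilon+\eta_k,\qquad
 \eta_k:=kh\Big(C_p\Lambda^2\kappa^{1/5}+\frac{nL_b}\alpha\Big)+\frac{C_p\kappa}\alpha\sum_{j<k}T_j^{-3/2}.
\end{equation}
\end{theorem}

The first term in \eqref{eq:prob} accounts for mode averaging and the second for sampling.
The set $D$ and the level $v$ only localise the statement, and in the applications \eqref{eq:main} itself shows that $\tau=K$.
For a finite-horizon problem the residuals telescope, which gives a comparison with the global optimum.

\begin{corollary}\label{cor:finite}
Let Assumption~\ref{ass:data} hold, with $\alpha\ge1$, $\kappa\le c_p$, $H=Th$, $T_k=T-k$ and $W_k=0$.
Let $S_0$ be uniform on a ball $\ball_r(\bar s)$, and for $\epsilon>0$ set
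\begin{gather*}
 R=e^{L_bH}\big(\|\bar s\|+r+H\|b(0)\|+2H\Lambda\big),\qquad v=\sup_{\ball_r(\bar s)}J_T^\ast+\epsilon+\eta,\\
 \eta=\Lambda\sqrt{\frac{pH}\alpha}+\frac{nL_bH}\alpha+C_p(H\Lambda^2+3)\kappa^{1/5}.
\end{gather*}
Then the applied inputs $\hat a=(\hat a_0,\dots,\hat a_{T-1})$ satisfy
\[
 \Pb\Big(J_T(S_0,\hat a)>J_T^\ast(S_0)+\epsilon+\eta\Big)\le T\Big(\Big(\frac Rr\Big)^ne^{-2\alpha\epsilon}+\frac{C_p\,e^{\alpha v}}{N\kappa^{12/5}}\Big).
\]
\end{corollary}

For fixed $H$ and $T=\lceil H\alpha^2\rceil$, we have $\eta\to0$ as $\alpha\to\infty$.
An excess cost above $\epsilon$ then has probability at most $e^{-2\alpha\epsilon+o(\alpha)}$, once $N\ge e^{C\alpha}$ with $C$ independent of $\alpha$.
The radius $r$ enters this probability only through the factor $r^{-n}$.
So an uncertainty of size $e^{-o(\alpha)}$ around an \emph{arbitrary} initial state is enough.
The rate cannot be improved.

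\begin{proposition}\label{prop:sharp}
Consider Example~\ref{ex:ties}(a) with $N=\infty$, $T_k=T-k$, $W_k=0$ and $h\le1/\alpha$, and let $0<\epsilon<\epsilon'<\frac14$.
For all large $\alpha$, every initial state with $|S_0|\le e^{-2\alpha\epsilon'}$ has excess cost greater than $\epsilon$.
In particular, for $T=\lceil\alpha^2\rceil$, the set of initial states in $[-1,1]$ with excess cost greater than $\epsilon$ has length $e^{-2\alpha\epsilon+o(\alpha)}$.
\end{proposition}

\section{Applications to Stabilisation and Optimisation}\label{sec:applications}
For receding-horizon control we use a cost controllability condition, of the kind under which exact MPC without terminal ingredients is practically stabilising \cite{grimm}.

\begin{assumption}[Cost controllability]\label{ass:control}
We have $g=0$ and $b(0)=0$.
There are continuous increasing functions $\chi,\omega:[0,\infty)\to[0,\infty)$ that vanish only at $0$, with $\chi$ convex, such that
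\[
 \ell(s)\ge\chi(\|s\|),\qquad J_T^\ast(s)\le\omega(\|s\|)\qquad\text{for all $s$, all $T$ and all sufficiently small $h$}.
\]
\end{assumption}

For example, this holds for $b=0$, $B=I$ and $\ell(s)=\|s\|+o(s)$, where $o\ge0$ is any Lipschitz obstacle penalty with $o(0)=0$.

\begin{theorem}\label{thm:stab}
Let Assumptions~\ref{ass:data} and~\ref{ass:control} hold, and let $r\ge\epsilon>0$.
There is $t_0>0$ such that for every $t_1\ge2t_0+2$ and every sufficiently large $H$ there are $c,C>0$ with the following property.
Let $\alpha\ge C$, $\alpha h\le c$, $T_k=\lfloor H/h\rfloor$ and $\|W_k\|\le ch$, and let $S_0\in\ball_r(0)$ have a density bounded by $\rho$.
Suppose that
\begin{enumerate}
\item[(i)] $Kh\le t_1$, or
\item[(ii)] $K$ is arbitrary and every $W_k$ has a density bounded by $\rho$.
\end{enumerate}
Then, with probability at least
\[
 1-CK\Big(\rho\,e^{-c\alpha}+\frac{e^{C\alpha}}{Nh^{6/5}}\Big),
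\]
we have $\|S_k\|\le C$ for all $k\le K$, and $\|S_k\|\le\epsilon$ for all $k$ with $t_0/h\le k\le K$.
\end{theorem}

Case (i) includes the undisturbed system.
In case (ii) the disturbances may be exponentially small in $\alpha$, and with enough samples the guarantee lasts for exponentially many steps.

\begin{remark}[Warm starts]\label{rem:warm}
Sampling around a previous plan, with the likelihood-ratio correction of \cite{williams}, estimates the same action $u_T(s)$.
In case (ii), let $W_k$ be uniform on a ball of radius $w$.
Consider any implementation that, whenever $\|S_k\|\le C$, is within $e$ of $u_T(S_k)$ with conditional probability at least $1-\delta$.
Translating the law of $W_k$ by $x$ changes it by at most $n\|x\|/w$ in total variation.
Coupling step by step with the mean-field closed loop therefore gives the conclusion of Theorem~\ref{thm:stab}, with failure probability at most $K(C\rho e^{-c\alpha}+\delta+nhe/w)$.
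\end{remark}

Finally, we return to the optimisation problem of \cite{fb}.
With a fixed covariance, uniqueness cannot be dropped.
For $f(x)=\big||x|-2\big|$ and sampling variance $\sigma^2>4$, the mean-field transition map fixes $0$.
Its derivative is the variance of the Gibbs tilt divided by $\sigma^2$, and the second moment of the tilt tends to $4$ locally uniformly.
So for large $\alpha$, all iterates from a given bounded interval converge to the local \emph{maximum} $0$.

Our closed loop suggests a remedy, which is to damp the step and shrink the covariance.
For $k=0,\dots,K-1$, draw $X_1,\dots,X_N\sim\Norm(\hat x_k,\sigma^2(1-k/K)I)$ independently and set
\begin{equation}\label{eq:anneal}
 \hat x_{k+1}=\hat x_k+\frac1{K-k}\bigg(\frac{\sum_ie^{-\alpha f(X_i)}X_i}{\sum_ie^{-\alpha f(X_i)}}-\hat x_k\bigg).
\end{equation}

\begin{corollary}\label{cor:opt}
Let $f:\R^d\to\R$ be $L$-Lipschitz and attain its minimum $f_\ast$, at any number of points.
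Let $\sigma>0$, and let $\hat x_0$ be uniform on a ball of radius $r$.
There are $C_1,C_2$, depending only on $d,L,\sigma,r$ and the distance from the ball to a minimiser, such that for $\alpha\ge2$, $\delta\in(0,1)$, $K=\lceil C_1\alpha^{22}\rceil$ and $N\ge\alpha^{C_2}\delta^{-3/2}$,
\[
 \Pb\Big(f(\hat x_K)\le f_\ast+C_2\frac{\log(\alpha/\delta)}\alpha\Big)\ge1-\delta.
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
In closed loop, MPPI can lose cost to mode averaging only by expanding volume, and this confines the loss to an exponentially small set of initial states.
The argument replaces concentration at a minimiser, and so it needs no uniqueness.

Several restrictions remain.
The discrete-time theorem needs a constant input matrix, a matched covariance and small $\alpha h$, whereas Proposition~\ref{prop:identity} suggests that the first of these can be removed.
Warm starts are covered only through Remark~\ref{rem:warm}.
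Our sample bounds for control are exponential in $\alpha$, and the exponent $C_2$ in Corollary~\ref{cor:opt} grows with $d$, so we make no claim of computational efficiency.
The exponents $1/5$ and $22$ have not been optimised.

\appendix
\section{Supplementary Material}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms.
Under $\Pp$ we write $A_t=\xi_t/\sqrt{\alpha h}$ with independent standard Gaussian vectors $\xi_t\in\R^p$, so that
\[
 hBA_t=\theta B\xi_t,\qquad \theta:=\sqrt{h/\alpha},\qquad \alpha\Lambda\theta=\kappa,\qquad\theta\le\kappa.
\]
In Section~\ref{app:step} and in the proof of Theorem~\ref{thm:main}, $C$ and the constants in $O(\cdot)$ depend only on $p$, and $\kappa\le c_p$ with $c_p$ sufficiently small.
In particular, $hL_b\le\kappa^2\le\frac12$.

We use the Gibbs variational principle: $-\log\E_\Pp e^{-Z}\le\E_{\Pp'}Z+\KL(\Pp'\,|\,\Pp)$ for every probability measure $\Pp'$, with equality for $\mathrm d\Pp'\propto e^{-Z}\mathrm d\Pp$.
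We also use Rademacher's theorem, and the following case of the area formula \cite[Chapter~3]{eg}.
If $\Psi:\R^n\to\R^n$ is locally Lipschitz and injective on a Borel set $E$, then
\begin{equation}\label{eq:area}
 \int_E\varphi(\Psi(y))\,|\det D\Psi(y)|\,\mathrm dy\le\int_{\R^n}\varphi\qquad\text{for all Borel }\varphi\ge0.
\end{equation}

\subsection{Details for Section~\ref{sec:meanfield}}
\paragraph{Example~\ref{ex:ties}}
In (a), Jensen's inequality reduces the problem to constant controls.
Then $\frac12a^2+g(s+a)\ge\frac12a^2+2-|s|-|a|\ge\frac32-|s|$, with equality when $|a|=1$ and $sa\ge0$.

In (b), put $x=|s|$.
The cost is at least $\int_0^3(\frac12\dot x^2+x)\,\mathrm dt+2-x(3)$, with equality if $x(3)\le2$.
This functional is strictly convex on paths $x\ge0$ with given $x(0)\le1$.
Let $x^\ast(t)=\frac12(\sqrt{2x(0)}-t)_+^2+\frac12(t-2)_+^2$.
Integration by parts shows that the derivative at $x^\ast$ in the direction $x-x^\ast$ is $\int_{\{x^\ast=0\}}x\,\mathrm dt\ge0$, so $x^\ast$ is the minimiser.
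The sign of $s$ after time $2$ is free.
From time $2$ on, either choice costs $\frac13+\frac32$, whereas staying at the origin costs $2$.

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Since $a_i=-B_i\cdot\nabla V$, we have $(B_i\cdot\nabla)^2V=-B_i\cdot\nabla a_i$.
Along the closed loop, \eqref{eq:hjb} gives
\[
 \frac{\mathrm d}{\mathrm dt}V(t,s_t)=\partial_tV+b\cdot\nabla V-\|a\|^2=-\ell-\frac12\|a\|^2+\frac1{2\alpha}\sum_iB_i\cdot\nabla a_i.
\]
By Liouville's formula, $\frac{\mathrm d}{\mathrm dt}\log\det D\Psi_t=\dv b+\sum_ia_i\dv B_i+\sum_iB_i\cdot\nabla a_i$.
Eliminate the last sum and integrate over $[0,H]$.
\end{proof}

\subsection{Elementary Bounds}
\begin{lemma}\label{lem:elementary}
Let Assumption~\ref{ass:data} hold and let $Th\le H$.
Then $f_T(\cdot,a)$, $J_T^\ast$ and $V_T$ are $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:VJ}
 V_T(s)\le J_T^\ast(s)+\Lambda\sqrt{pH/\alpha}.
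\end{equation}
\end{lemma}
\begin{proof}
Under the same inputs, the distance between two trajectories grows by a factor of at most $e^{L_bH}$.
This gives the claim for $f_T$, and $J_T^\ast$ and $V_T$ inherit it.
Let $a$ be optimal at $s$, and apply the variational principle with $\Pp'$ the law of $a+A$.
This gives $V_T(s)\le\E f_T(s,a+A)+\frac h2\|a\|^2$.
If $e_t$ is the difference of the trajectories under $a+A$ and $a$, then
\[
 \E\|e_t\|\le\theta\,\E\Big\|\sum_{j<t}\xi_j\Big\|+hL_b\sum_{j<t}\E\|e_j\|.
\]
Gr\"onwall's inequality yields $\E\|e_t\|\le e^{L_bH}\sqrt{pH/\alpha}$, and \eqref{eq:VJ} follows.
\end{proof}

\subsection{One Step of the Closed Loop}\label{app:step}
Fix a horizon $T\ge1$.
The weights at a state $s$ depend on $s$ only through $y=s+hb(s)$.
For $\xi=(\xi_0,\dots,\xi_{T-1})$ define
\[
 U(y,\xi):=\alpha f_{T-1}\Big(y+\theta B\xi_0,\frac{(\xi_1,\dots,\xi_{T-1})}{\sqrt{\alpha h}}\Big)\ge0,\qquad
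 \phi(z):=\alpha V_{T-1}(y+\theta Bz).
\]
By Lemma~\ref{lem:elementary}, $U$ is $\alpha\Lambda$-Lipschitz in $y$ and $\kappa$-Lipschitz in each $\xi_t$, and $\phi$ is $\kappa$-Lipschitz.
The tilt $\Qq$ has density proportional to $e^{-U}$, and its $\xi_0$-marginal has density proportional to $e^{-\phi}$, both relative to the standard Gaussian.
Put
\[
 m=m(y):=\E_\Qq\xi_0,\qquad\Gamma:=\operatorname{Cov}_\Qq(\xi_0),\qquad\zeta(y):=\E e^{-U(y,\xi)}=\E e^{-\phi(\xi_0)}.
\]
Gaussian integration by parts gives $m=-\E_\Qq\nabla\phi(\xi_0)$, so $\|m\|\le\kappa$.
Since $\alpha V_T(s)=\alpha h\ell(s)-\log\zeta(y)$, we have $\zeta(y)\ge e^{-\alpha V_T(s)}$.
For the same reason, the residual \eqref{eq:residual} of the action $z/\sqrt{\alpha h}$ equals $\Phi(z)/\alpha$, where
\[
 \Phi(z):=\tfrac12\|z\|^2+\phi(z)+\log\E e^{-\phi(\xi_0)}.
\]
Finally, set $e_T:=\kappa^{11/5}+\kappa T^{-3/2}$.

\subsubsection{The Residual and the Covariance}
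For quadratic $\phi$ one has $\Phi(m)=\frac12\log\det\Gamma$ exactly.
For a general Lipschitz $\phi$ the discrepancy can be of order $\kappa$, which is too large to sum over $H/h$ steps.
The dynamics supply the missing regularity, because the first input can be spread over many later ones at almost no cost.

\begin{lemma}\label{lem:residual}
For every $y$,
\[
 \big|\Phi(m)-\tfrac12\trace(\Gamma-I)\big|\le Ce_T,\qquad\|\Gamma-I\|^2\le Ce_T,\qquad\|\Gamma-I\|\le C\kappa.
\]
\end{lemma}
\begin{proof}
Let $M=\max\{1,\min\{T-1,\lfloor\kappa^{-4/5}\rfloor\}\}$ and $\vartheta=\kappa M^{-3/2}+\kappa^3M$.
Then $\kappa M\le1$, and
\begin{equation}\label{eq:orders}
 \vartheta\le Ce_T,\qquad\vartheta\le2\kappa/M,\qquad\kappa^2/M\le\vartheta,\qquad\kappa^3\le\vartheta.
\end{equation}
Let $G(z)=e^{\phi(0)-\phi(z)}$.
In Steps 1 and 2 we show that
\begin{equation}\label{eq:taylor}
 G(z)=1+\mu^\top z+\tfrac12z^\top\Pi z+\Theta(z)+O\big(\vartheta e^{4\|z\|}\big),
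\end{equation}
where $\mu=O(\kappa)$, the matrix $\Pi=O(\kappa M^{-1/2})$ is symmetric, and $\Theta$ is a homogeneous cubic with coefficients $O(\kappa/M)$.
For $T=1$ we have $\vartheta\ge\kappa$, so this holds with $\mu,\Pi,\Theta$ equal to zero.
Assume $T\ge2$, so that $M\le T-1$.

\emph{Step 1: Spreading the first input.}
Compare the sequences
\[
 \xi'=(z,\xi_1,\dots,\xi_{T-1}),\qquad\xi''=(0,\xi_1+z/M,\dots,\xi_M+z/M,\xi_{M+1},\dots,\xi_{T-1}).
\]
For $t\ge1$, write the difference of their trajectories as $s_t'-s_t''=c_t+r_t$, where
\[
 c_t=\Big(1-\frac{t-1}M\Big)_+\theta Bz,\qquad r_t=h\sum_{1\le j<t}\big(b(s_j')-b(s_j'')\big).
\]
We have $\sum_t\|c_t\|\le M\theta\|z\|$ and $c_T=0$.
Gr\"onwall's inequality gives $\|r_t\|\le L_be^{L_bH}Mh\theta\|z\|$.
Therefore
\begin{equation}\label{eq:spread}
 |U(y,\xi')-U(y,\xi'')|\le\alpha Mh\theta\|z\|(L_\ell+L_b\Lambda)\le2M\kappa^2\theta\|z\|\le2M\kappa^3\|z\|.
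\end{equation}

\emph{Step 2: Gaussian smoothing.}
The vector $Y=M^{-1/2}\sum_{t=1}^M\xi_t$ is standard Gaussian and independent of the vectors $\xi_t-Y/\sqrt M$, $1\le t\le M$.
Define
\[
 q(x)=e^{\phi(0)}\,\E\big[e^{-U(y,(0,\xi_1,\dots,\xi_{T-1}))}\,\big|\,Y=x\big],\qquad\psi(x)=\E q(Y+x).
\]
Then $\psi(0)=1$, and $\log q$ is Lipschitz with constant $\lambda=\kappa\sqrt M\le1$.
Hence $|\log q(x)|\le\lambda(\|x\|+C)$ and $|q(x)-1|\le C\lambda e^{2\|x\|}$.
Differentiating the Gaussian density in $\psi(x)-1=\E[q(Y+x)-1]$ gives
\[
 \|D^j\psi(x)\|\le C\lambda e^{2\|x\|},\qquad1\le j\le4.
\]
By Taylor's theorem, $\psi(z/\sqrt M)$ has an expansion of the form \eqref{eq:taylor}.
Its coefficients of order $j$ are $O(\lambda M^{-j/2})$, and its remainder is $O(\kappa M^{-3/2}e^{3\|z\|})$.

Now $G(z)=e^{\phi(0)}\E e^{-U(y,\xi')}$ and $\psi(z/\sqrt M)=e^{\phi(0)}\E e^{-U(y,\xi'')}$.
By \eqref{eq:spread} and $G(z)\le e^{\kappa\|z\|}$, these differ by $O(M\kappa^3e^{4\|z\|})$.
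This proves \eqref{eq:taylor}.

\emph{Step 3: Moments.}
Integrate \eqref{eq:taylor} against the standard Gaussian and use \eqref{eq:orders}.
Odd terms drop out of the first and third expressions below, and we obtain
\[
 \E G=1+\tfrac12\trace\Pi+O(\vartheta),\qquad
 \E[\xi_0G]=\mu+O(\kappa/M),\qquad
 \E[(\xi_0\xi_0^\top-I)G]=\Pi+O(\vartheta).
\]
Since $\E G=1+O(\kappa M^{-1/2})$, it follows that
\[
 m=\mu+O(\kappa/M),\qquad\Gamma-I=\Pi-mm^\top+O(\vartheta),\qquad\log\E G=\tfrac12\trace\Pi+O(\vartheta).
\]
The second formula gives both bounds on $\|\Gamma-I\|$.
Evaluating \eqref{eq:taylor} at $m=O(\kappa)$ gives $G(m)=1+\|m\|^2+O(\vartheta)$, and so $\log G(m)=\|m\|^2+O(\vartheta)$.
Consequently,
\[
 \Phi(m)=\tfrac12\|m\|^2-\log G(m)+\log\E G=\tfrac12\big(\trace\Pi-\|m\|^2\big)+O(\vartheta)=\tfrac12\trace(\Gamma-I)+O(\vartheta).\qedhere
\]
\end{proof}

\subsubsection{The Jacobian of the Sampled Step}
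Freeze the samples $\xi^1,\dots,\xi^N$ and regard the step as a function of $y$.
Write $\langle\cdot\rangle_y$ for the average over the samples with weights proportional to $e^{-U(y,\xi^i)}$, or for $\E_\Qq$ if $N=\infty$.
Put
\[
 \hat m(y)=\langle\xi_0\rangle_y,\qquad\Psi(y)=y+\theta B\hat m(y),\qquad\beta(y,\xi)=\theta B^\top\nabla_yU(y,\xi).
\]
Then $F(s,\hat a)=\Psi(y)$ and $\|\beta\|\le\kappa$.
Call $y$ \emph{good} for these samples if two conditions hold.
First, $U(\cdot,\xi)$ is differentiable at $y$ for almost every $\xi$ and for each of the samples.
Second, the vector
\[
 Z=\big(\xi_0,\ \|\xi_0\|,\ \beta/\kappa,\ \xi_0\beta^\top/\kappa\big)\qquad\text{satisfies}\qquad\|\langle Z\rangle_y-\E_\Qq Z\|\le\kappa^{6/5}.
\]
These conditions are jointly Borel in $y$ and the samples.

\begin{lemma}\label{lem:sampled}
\begin{enumerate}
\item[(i)] For almost every $y$, the probability that $y$ is not good is at most $C/(N\zeta(y)\kappa^{12/5})$.
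\item[(ii)] At a good $y$ we have $\|\hat m\|\le2\kappa$, $\det D\Psi(y)>0$ and
\[
 \Phi(\hat m)\le\tfrac12\log\det D\Psi(y)+Ce_T.
\]
\item[(iii)] For fixed samples, $\Psi$ is locally Lipschitz, and it is injective on the set of good points.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Ad (i).}
By the theorems of Rademacher and Fubini, the first condition holds almost surely for almost every $y$.
For the second we use the standard estimate for self-normalised importance sampling \cite{agapiou,fb}.
By Lemma~\ref{lem:residual}, $\E_\Qq\|Z\|^2\le C$.
Since $e^{-U}\le1$, the sample mean of $e^{-U}$ has expectation $\zeta$ and variance at most $\zeta/N$.
The sample mean of $e^{-U}(Z-\E_\Qq Z)$ is centred, with second moment at most $C\zeta/N$.
By Chebyshev's inequality, the former is at least $\zeta/2$ and the latter has norm at most $\kappa^{6/5}\zeta/2$, except with probability $C/(N\zeta\kappa^{12/5})$.

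\emph{Ad (ii).}
We have $\|\hat m-m\|\le\kappa^{6/5}$.
Hence $\|\hat m\|\le2\kappa$ and $\Phi(\hat m)\le\Phi(m)+3\kappa^{11/5}$.
Differentiating the weights, and using $\det(I_n+XY)=\det(I_p+YX)$, gives
\[
 \det D\Psi(y)=\det\hat\Gamma,\qquad\hat\Gamma:=I_p+\theta D\hat m(y)B=I_p-\big\langle(\xi_0-\hat m)\beta^\top\big\rangle_y.
\]
By dominated convergence, the same calculation applies to $m$ under $\Qq$.
On the other hand, a Gaussian shift gives
\[
 z+m(y+\theta Bz)=\frac{\E[\xi_0e^{z^\top\xi_0-\phi(\xi_0)}]}{\E[e^{z^\top\xi_0-\phi(\xi_0)}]},
\]
whose derivative at $z=0$ is $\Gamma$.
Thus
\begin{equation}\label{eq:jacobian}
 \Gamma=I_p+\theta Dm(y)B=I_p-\E_\Qq\big[(\xi_0-m)\beta^\top\big].
\end{equation}
As $y$ is good, $\|\hat\Gamma-\Gamma\|\le C\kappa^{11/5}$.
By Lemma~\ref{lem:residual}, $\|\hat\Gamma-I\|\le\frac12$, so $\det\hat\Gamma>0$, and
\[
 \log\det\hat\Gamma=\trace(\hat\Gamma-I)+O(\|\hat\Gamma-I\|^2)=\trace(\Gamma-I)+O(e_T)=2\Phi(m)+O(e_T).
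\]

\emph{Ad (iii).}
Let $x=\alpha\Lambda\|y-y'\|\le\frac12$.
The normalised weights at $y$ and $y'$ differ by a factor in $[e^{-2x},e^{2x}]$, so
\begin{equation}\label{eq:weights}
 \|\hat m(y)-\hat m(y')\|\le4x\,\langle\|\xi_0\|\rangle_y.
\end{equation}
This shows that $\Psi$ is locally Lipschitz.
Suppose that $y,y'$ are good and $\Psi(y)=\Psi(y')$.
Then $\|y-y'\|\le\theta\|\hat m(y)-\hat m(y')\|\le4\theta\kappa$, so $x\le4\kappa^2$ and \eqref{eq:weights} applies.
Since $\langle\|\xi_0\|\rangle_y\le C$, we get $\|y-y'\|\le C\theta x=C\kappa\|y-y'\|$.
For small $\kappa$ this forces $y=y'$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_j=S_j+hb(S_j)$, and let $\Psi_j$ be the map $\Psi$ for the horizon and samples of step $j$.
Let $\mathcal G_j$ be the event that $y_j$ is good for these samples, and put
\[
 \Delta_k=\prod_{j<k}\mathbf 1_{\mathcal G_j}\det D\Psi_j(y_j).
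\]

\emph{Step 1: Volume.}
We claim that for all Borel $\varphi\ge0$,
\begin{equation}\label{eq:volume}
 \E[\Delta_k\,\varphi(S_k)]\le\rho\,e^{2nL_bhk}\int\varphi.
\end{equation}
For $k=0$ this is the assumption on $S_0$.
The samples of step $k$ and $W_k$ are independent of $(S_k,\Delta_k)$.
Hence $\E[\Delta_{k+1}\varphi(S_{k+1})]=\E[\Delta_k\tilde\varphi(S_k)]$, where
\[
 \tilde\varphi(s)=\E\big[\mathbf 1_{\{y\text{ good}\}}\det D\Psi_k(y)\,\varphi(\Psi_k(y)+W_k)\big],\qquad y=s+hb(s).
\]
The map $s\mapsto y$ is a bijection whose inverse is $(1-hL_b)^{-1}$-Lipschitz.
By Fubini's theorem, Lemma~\ref{lem:sampled}(iii) and \eqref{eq:area},
\[
 \int\tilde\varphi\le(1-hL_b)^{-n}\int\varphi\le e^{2nL_bh}\int\varphi.
\]
The claim follows by induction.

\emph{Step 2: Sampling.}
On $\mathcal G_0\cap\dots\cap\mathcal G_{k-1}$ we have $\Delta_k>0$.
By \eqref{eq:volume}, on this event $y_k$ almost surely avoids the null set excluded in Lemma~\ref{lem:sampled}(i).
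If also $k<\tau$, then $\zeta(y_k)\ge e^{-\alpha v}$.
Summing over the first index at which $\mathcal G_k$ fails, we find that $\mathcal G_k$ holds for all $k<\tau$, except with probability $CKe^{\alpha v}/(N\kappa^{12/5})$.
On $\mathcal G_k$ we have $\|\hat a_k\|\le2\kappa/\sqrt{\alpha h}=2\Lambda$.

\emph{Step 3: Cost.}
On $\mathcal G_0\cap\dots\cap\mathcal G_{k-1}$, Lemma~\ref{lem:sampled}(ii) gives
\begin{equation}\label{eq:pathwise}
 \sum_{j<k}\Res_j\le\frac1{2\alpha}\log\Delta_k+\frac C\alpha\sum_{j<k}e_{T_j}.
\end{equation}
Since $\kappa^{11/5}/\alpha=\Lambda^2h\kappa^{1/5}$, a violation of \eqref{eq:main} on this event implies $\Delta_k>e^{2\alpha\epsilon+2nL_bhk}$, provided $C_p\ge C$.
By Markov's inequality and \eqref{eq:volume} with $\varphi=\mathbf 1_D$, this occurs together with $S_k\in D$ with probability at most $\rho|D|e^{-2\alpha\epsilon}$.
A union bound over $k=1,\dots,K$ completes the proof.
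\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Apply Theorem~\ref{thm:main} with $K=T$ and $D=\ball_R(0)$, so that $\rho|D|=(R/r)^n$.
Since $\sum_{t\ge1}t^{-3/2}\le3$, we have $\eta_k+\Lambda\sqrt{pH/\alpha}\le\eta$.
By \eqref{eq:VJ}, $V_T(S_0)\le v$, so $\tau\ge1$.

On the event of the theorem, let $1\le k\le\tau$.
The bound on the actions and Gr\"onwall's inequality give $S_k\in D$.
The residuals telescope, so \eqref{eq:main} and \eqref{eq:VJ} give
\[
 h\sum_{j<k}\Big(\ell(S_j)+\frac12\|\hat a_j\|^2\Big)+V_{T-k}(S_k)\le V_T(S_0)+\epsilon+\eta_k\le J_T^\ast(S_0)+\epsilon+\eta\le v.
\]
Taking $k=\tau$ shows that $\tau<T$ is impossible.
For $k=T$ the left-hand side is $J_T(S_0,\hat a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
With remaining time $t$, the mean-field action is $u=\alpha^{-1}(\log Z_t)'$, where $Z_t(s)=\E e^{-\alpha g(s+\sqrt{t/\alpha}\,\xi_0)}$.
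It is odd, and $s\mapsto s+hu(s)$ is increasing by \eqref{eq:jacobian}.
In the sense of measures,
\[
 (e^{-\alpha g})''\le\alpha^2e^{-\alpha g}+2\alpha e^{-2\alpha}\delta_0.
\]
For $|s|\le1$ we have $Z_t(s)\ge\frac12e^{-2\alpha}$, because $g\le2$ on $[-4,4]$.
So for $|s|\le1$ and $t\ge\frac12$,
\[
 u'\le\frac{Z_t''}{\alpha Z_t}\le\alpha+4\sqrt{\frac\alpha{2\pi t}}\le\alpha+3\sqrt\alpha.
\]
Let $t_\ast=\epsilon+\epsilon'<\frac12$ and $k_\ast=\lfloor t_\ast/h\rfloor$.
For large $\alpha$, induction gives
\[
 |S_k|\le e^{(\alpha+3\sqrt\alpha)kh}|S_0|\le e^{-\alpha(\epsilon'-\epsilon)+3\sqrt\alpha}=o(1)\qquad\text{for }k\le k_\ast.
\]
From a state $s$ with remaining time $t$, every control costs at least $2-|s|-t/2$.
The closed loop therefore costs at least $\frac32+\frac12t_\ast-o(1)$, while $J_T^\ast(S_0)\le\frac32$ and $\frac12t_\ast>\epsilon$.
The last claim follows by letting $\epsilon'\downarrow\epsilon$ and using Corollary~\ref{cor:finite} for the upper bound.
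\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}
For receding horizons we need to know that $V_T$ controls the state, and that it changes little when the horizon is extended by one step.
Let $t_\circ=1/(1+4L_b)$ and $n_\circ=\lfloor t_\circ/h\rfloor$, assume $h\le t_\circ/2$, and set
\[
 \Xi(x):=2\chi^{-1}(2x/t_\circ)+4\sqrt{px}.
\]
This function is continuous and increasing, vanishes at $0$, and does not depend on $H$, $\alpha$ or $h$.

\begin{lemma}\label{lem:horizon}
Let Assumptions~\ref{ass:data} and~\ref{ass:control} hold.
\begin{enumerate}
\item[(i)] Under the tilt with horizon $T$ from $s$, we have $\E_\Qq\|s_T\|\le2\|s\|+\Xi(V_T(s)+1/\alpha)$.
If $T\ge n_\circ$, then also $\|s\|\le\Xi(V_T(s)+1/\alpha)$.
\item[(ii)] For $v,\delta>0$ there is $H_0$ such that the following holds for each $H\ge H_0$, all sufficiently large $\alpha$, all sufficiently small $h$ (independently of $\alpha$), and $T=\lfloor H/h\rfloor$:
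\[
 V_{T-1}(s)\le v\quad\Longrightarrow\quad V_T(s)\le V_{T-1}(s)+h\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Ad (i).}
Write $V=V_T(s)$ and $x_t=\E_\Qq\|s_t\|$.
Since $V=\E_\Qq f_T+\KL(\Qq\,|\,\Pp)/\alpha$, each of the two terms is at most $V$.
If $Y\in\R^p$ is standard Gaussian under $\Pp$, the variational principle gives
\[
 \tfrac14\E_\Qq\|Y\|^2\le\KL(\Qq\,|\,\Pp)+\tfrac p2\log2\le\alpha V+p.
\]
Hence, for $0\le t'-t\le n_\circ$,
\[
 \E_\Qq\Big\|\theta\sum_{t\le j<t'}\xi_j\Big\|\le\nu:=2\sqrt{V+p/\alpha},\qquad
 |x_{t'}-x_t|\le hL_b\sum_{t\le j<t'}x_j+\nu,
\]
where we used $b(0)=0$.
As $n_\circ hL_b\le\frac14$, on any block of at most $n_\circ+1$ consecutive indices we get $\max x_t\le2(\min x_t+\nu)$.

If $T<n_\circ$, this gives $x_T\le2\|s\|+2\nu$.
Otherwise every index lies in a block of exactly $n_\circ+1$ indices.
On that block, Jensen's inequality gives $n_\circ h\,\chi(\min x_t)\le\E_\Qq f_T\le V$.
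Since $n_\circ h\ge t_\circ/2$, we obtain $x_t\le\Xi(V+1/\alpha)$ for all $0\le t\le T$.

\emph{Ad (ii).}
Let $\Qq$ be the tilt with horizon $T-1$.
Since $g=0$ and $\ell(0)=0$, Jensen's inequality gives
\[
 V_T(s)-V_{T-1}(s)=-\frac1\alpha\log\E_\Qq e^{-\alpha h\ell(s_{T-1})}\le hL_\ell\,\E_\Qq\|s_{T-1}\|.
\]
Choose $r_0>0$ with $L_\ell(2r_0+\Xi(2\omega(r_0)))\le\delta/2$, and let $H_0=3+(v+1)/\chi(r_0)$.
Let $E$ be the event that $\|s_t\|>r_0$ for all $t\le T-2$.

On $E$ we have $f_{T-1}\ge v+1$, so $\mathrm d\Qq/\mathrm d\Pp\le e^{-\alpha}$.
By (i), $\|s\|\le\Xi(v+1)$.
Therefore
\[
 \E_\Qq\big[\|s_{T-1}\|\mathbf 1_E\big]\le e^{-\alpha}e^{L_bH}\big(\Xi(v+1)+\sqrt{pH}\big),
\]
which tends to $0$ as $\alpha\to\infty$.

Outside $E$, condition on the first time $t$ with $\|s_t\|\le r_0$ and on the inputs before it.
The remaining inputs follow the tilt with horizon $T-1-t$ from $s_t$.
For large $\alpha$, \eqref{eq:VJ} and Assumption~\ref{ass:control} give $V_{T-1-t}(s_t)+1/\alpha\le2\omega(r_0)$.
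By (i), the conditional expectation of $\|s_{T-1}\|$ is at most $2r_0+\Xi(2\omega(r_0))$.
Adding the two contributions proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
\emph{Step 1: Constants.}
Choose $\gamma\in(0,1]$ and $r_1>0$ with $\Xi(\omega(r_1)+5\gamma)\le\epsilon$.
Put
\[
 v=\omega(r)+3,\qquad t_0=1+v/\chi(r_1),\qquad D=\ball_{\Xi(v+1)+1}(0).
\]
Given $t_1$, take $H\ge t_1$ so large that Lemma~\ref{lem:horizon}(ii) applies with level $v+1$ and $\delta=\gamma/t_1$.
Write $T=\lfloor H/h\rfloor$.
Take $C$ large and $c\le\gamma$ small, so that $\alpha\ge C$ and $\alpha h\le c$ imply the following.
Lemma~\ref{lem:horizon} and Theorem~\ref{thm:main} apply, and $1/\alpha\le\gamma$.
One step from $D$ with $\|a\|\le2\Lambda$ moves the state by at most $1/\Lambda$, with or without the disturbance.
Finally,
\[
 \Lambda\sqrt{pH/\alpha}+\eta_k+\Lambda ct_1\le\gamma\qquad\text{for all }k\le t_1/h.
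\]
The last condition can be met because such $k$ satisfy $k\le T$.

\emph{Step 2: Case (i).}
Apply Theorem~\ref{thm:main} with $\gamma$ in place of $\epsilon$.
As $\kappa\ge\sqrt h$, its failure probability has the asserted form.
We work on the event of that theorem, and write $Q_k=h\sum_{j<k}(\ell(S_j)+\frac12\|\hat a_j\|^2)$ for the cost incurred so far.
If $\|S_0\|\le r$, then $V_T(S_0)\le v$ by \eqref{eq:VJ}, and $S_0\in D$ by Lemma~\ref{lem:horizon}(i).
So $\tau\ge1$.

Let $1\le k\le\tau$ and $j<k$.
Then $\|S_j\|\le\Xi(v+1)$, so $S_{j+1}\in D$.
Since $V_{T-1}\le V_T$ and $V_T$ is $\Lambda$-Lipschitz, we have $V_{T-1}(F(S_j,\hat a_j))\le v+1$.
Lemma~\ref{lem:horizon}(ii) now gives
\[
 V_T(S_{j+1})\le V_{T-1}(F(S_j,\hat a_j))+h\gamma/t_1+\Lambda ch.
\]
Summing over $j<k$, and using \eqref{eq:main} and \eqref{eq:VJ}, we obtain
\begin{equation}\label{eq:receding}
 Q_k+V_T(S_k)\le J_T^\ast(S_0)+3\gamma\le v.
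\end{equation}
Taking $k=\tau$ shows that $\tau=K$.
In particular, all states up to time $K$ lie in $D$.

Now let $t_0/h\le k\le K$.
Since $Q_k\le v$, there is $j<k$ with $\|S_j\|\le r_1$.
Dynamic programming and the Lipschitz bound on the optimal values give
\[
 J_T^\ast(S_0)\le Q_j+\Lambda ct_1+J_{T-j}^\ast(S_j)\le Q_k+\gamma+\omega(r_1).
\]
By \eqref{eq:receding}, $V_T(S_k)\le\omega(r_1)+4\gamma$.
Lemma~\ref{lem:horizon}(i) then gives $\|S_k\|\le\epsilon$.

\emph{Step 3: Case (ii).}
Let $n_1=\lceil t_0/h\rceil$, so that $2n_1h\le t_1$.
By case (i) we may assume $K\ge n_1$.
Each $S_j$ has a density bounded by $\rho$, and is independent of the samples and disturbances from step $j$ on.
Step 2 bounds the probability that the initial state lies in $\ball_r(0)$ and the conclusion fails.
Apply it to the windows of $2n_1$ steps that start at $j=0,n_1,2n_1,\dots$, with $j\le K-n_1$.
If no window fails, each one places the start of the next in $\ball_\epsilon(0)\subseteq\ball_r(0)$, and their second halves cover all $k$ with $n_1\le k\le K$.
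The windows contain at most $2K$ steps in total, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Take $n=p=d$, $b=0$, $B=I$, $\ell=0$, $g=f-f_\ast$, $H=\alpha\sigma^2$, $h=H/K$ and $T_k=K-k$.
Then $\Lambda=\max\{1,L\}$ and $\kappa=\Lambda\alpha\sigma/\sqrt K$.
A rollout from $\hat x_k$ ends at a point with law $\Norm(\hat x_k,\sigma^2(1-k/K)I)$.
So \eqref{eq:anneal} is the closed loop \eqref{eq:loop}, with $\xi_0$ in the sample average replaced by $\bar\xi=T_k^{-1}\sum_t\xi_t$.

The inputs are exchangeable under $\Qq$.
Hence $\E_\Qq\bar\xi=m(y)$ for all $y$, and $\E_\Qq\|\bar\xi\|^2\le\E_\Qq\|\xi_0\|^2$.
Differentiating the first identity shows that \eqref{eq:jacobian} holds with $\bar\xi$ in its last expression.
These are the only properties of the averaged variable used in Lemma~\ref{lem:sampled}, so Theorem~\ref{thm:main} applies.

For large $C_1$ and $K=\lceil C_1\alpha^{22}\rceil$, we have $\kappa\le c_d$ and $\eta_K\le1/\alpha$.
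For a minimiser $x_\ast$, the variational principle with the trial measure $\Norm(x_\ast,\sigma^2\alpha^{-2}I)$ gives
\[
 V_K(x)\le\frac1\alpha\Big(L\sigma\sqrt d+\frac{\|x-x_\ast\|^2}{2\sigma^2}+d\log\alpha\Big).
\]
Let $v_0$ be the supremum of the right-hand side over the initial ball, and let $D$ be the concentric ball of radius $r+2\Lambda H$.
Set
\[
 \epsilon=\frac1{2\alpha}\log\frac{2K(1+2\Lambda H/r)^d}\delta,\qquad v=v_0+\epsilon+\frac1\alpha.
\]
As in the proof of Corollary~\ref{cor:finite}, on the event of Theorem~\ref{thm:main} we have $\tau=K$ and $f(\hat x_K)-f_\ast\le v$.
The first failure term in \eqref{eq:prob} equals $\delta/2$.
The quantities $K$, $1/\kappa$ and $\delta^{1/2}e^{\alpha v}$ are bounded by fixed powers of $\alpha$.
For large $C_2$, the second failure term is therefore at most $\delta/2$, and $v\le C_2\log(\alpha/\delta)/\alpha$.
\end{proof}

\end{document}
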